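\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\Onot}{\mathcal{O}}

\title{The Spurious Solutions of Conformal\\ Independent Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal maps form one of the few nonlinear function classes for which Independent Component Analysis is known to be identifiable without auxiliary data. The existing theorems restrict the sources, and the analogy with linear mixing suggests that only Gaussian sources are a real obstruction. We show that this is false in dimension two. If a logistic and a uniform source have the same variance, then every conformal mixture of them has a circle of spurious solutions. We then find all counterexamples. For two sources without atoms, with mixings defined on rectangles and having a common image, there are exactly four families. In particular, bounded sources without atoms are always identifiable. The common image is essential: if the images may differ by a null set, even uniform sources admit infinitely many solutions. In dimension at least three we prove that arbitrary non-constant sources are identifiable if and only if no two of them are Gaussian with the same variance.
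\end{abstract}

\section{Introduction}

Independent Component Analysis (ICA) asks whether a random vector $s$ with independent components can be recovered from the distribution of a mixture $f(s)$. For linear $f$ the answer is complete: the sources are identifiable unless two of them are Gaussian \cite{comon}. For general nonlinear $f$ there are many \emph{spurious solutions}, which fit the data exactly but mix the true sources \cite{hp}.

Identifiability can be restored by observing additional variables \cite{aux} or by restricting the function class. Much of the work in the second direction concerns maps whose Jacobian has orthogonal columns \cite{ima,ghosh} and their subclasses, such as local isometries \cite{horan,robust} and conformal maps. Recent results assume that the mixing extends non-degenerately to the boundary of the latent domain \cite{simon}, or that the mixing is analytic and the source densities have kinks \cite{kinks}.

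Conformal mixing was first considered by Hyv\"arinen and Pajunen \cite{hp}, who identified two bounded sources up to a rotation after fixing one value of the map. The closest work to ours is that of Buchholz, Besserve and Sch\"olkopf \cite{bbs}. For $d\geq3$ they prove identifiability if at most one source is Gaussian and each source has a positive $C^2$ density on some interval. For $d=2$ they treat densities on bounded intervals that are bounded above and below, and they observe that their argument for $d\geq 3$ covers sources supported on the whole plane. They expect that the assumptions can be relaxed, and their overview \cite[Table~1]{bbs} lists Gaussians as the only spurious solutions of the conformal class.

In this work we determine how far these two theorems extend. Our contributions are as follows.
\begin{itemize}
\item We construct a circle of spurious solutions for every conformal mixture of a logistic and a uniform source of equal variance (Proposition~\ref{prop:logistic}).
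\item We classify the spurious solutions of conformal ICA in dimension two, assuming about the sources only that they have no atoms (Theorem~\ref{th:plane}). This is our main result. It gives the extension to general bounded densities expected in \cite{bbs} (Corollary~\ref{co:bounded}).
\item We show that identifiability fails even for uniform sources if the images of the mixing functions are allowed to differ by a null set (Proposition~\ref{prop:wp}).
\item For $d\geq3$ we give a necessary and sufficient condition for identifiability that covers all sources, including discrete ones (Theorem~\ref{th:high}).
\end{itemize}

Section~\ref{sec:setting} introduces the setting. Sections~\ref{sec:plane} and~\ref{sec:high} contain the results for $d=2$ and $d\geq3$, which are summarized in Table~\ref{tab}. Section~\ref{sec:char} relates them to characterization theorems in probability. The proofs are in the appendix.

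\section{Setting}\label{sec:setting}

We use the framework of \cite{bbs}. The sources $s\in\R^d$, $d\geq2$, have a law $\P=\P_1\otimes\dots\otimes\P_d$, where no $\P_i$ is a point mass. We observe the law $f_*\P$ of $f(s)$. Here $f:\Omega\to M$ is a conformal diffeomorphism from a connected open set with $\P(\Omega)=1$ onto a given Riemannian manifold $M$, for example an open subset of $\R^d$ or a submanifold of a larger Euclidean space. For $d=2$ we require $\Omega$ to be a \emph{rectangle}, by which we mean a product of two open intervals, bounded or not.

If $(\tilde f,\Q)$ is a second such model on $M$ with the same observational distribution, then $h=\tilde f^{-1}\circ f$ is conformal and $h_*\P=\Q$. Conversely, such an $h$ gives the second model $(f\circ h^{-1},\Q)$ for every $f$. The unavoidable symmetries form the group
\[
\Sym=\{z\mapsto c\,\Pi z+b:\ c>0,\ b\in\R^d,\ \Pi\text{ a signed permutation matrix}\}.
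\]

\begin{definition}[Ambiguities and identifiability]
An \emph{ambiguity} is a triple $(h,\P,\Q)$ of a conformal diffeomorphism $h:\Omega\to\Omega'$ between domains as above and two source laws with $\P(\Omega)=1$ and $h_*\P=\Q$. It is \emph{trivial} if $h$ agrees $\P$-almost surely with an element of $\Sym$. A model $(f,\P)$ is \emph{identifiable} if every ambiguity $(h,\P,\Q)$ on its domain is trivial. Two ambiguities are \emph{equivalent} if they are related by applying elements of $\Sym$ in the domain and in the target, and possibly by passing to $(h^{-1},\Q,\P)$.
\end{definition}

The familiar non-trivial ambiguity is a rotation of two Gaussian sources with the same variance. There are no others with affine $h$ (Lemma~\ref{le:affine}), so the question is which nonlinear maps occur.

\begin{table}[t]
\centering
\caption{Overview of the results.}\label{tab}
\begin{tabular}{llll}
\toprule
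Dimension & Sources & Spurious solutions & \\
\midrule
$d=2$ & no atoms & exactly four families & Thm.~\ref{th:plane}\\
$d=2$ & no atoms, bounded & none & Cor.~\ref{co:bounded}\\
$d=2$, images equal up to null sets & uniform & can be infinitely many & Prop.~\ref{prop:wp}\\
$d\geq3$ & arbitrary & only Gaussian rotations & Thm.~\ref{th:high}\\
\bottomrule
\end{tabular}
\end{table}

\section{Results for dimension two}\label{sec:plane}

We identify $\R^2$ with $\C$ and write $z=x+iy$ and $h(z)=w=u+iv$.

\paragraph{A non-Gaussian spurious solution.}
The logistic and the uniform distribution are standard examples of super-Gaussian and sub-Gaussian sources. Once they are scaled to the same variance, conformal ICA cannot separate them.

\begin{proposition}\label{prop:logistic}
Let $s_1$ have the logistic density $1/(2\cosh^2x)$ and let $s_2$ be uniform on $(-\pi/2,\pi/2)$, so that both have variance $\pi^2/12$. For every $\theta$ the conformal map
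\[
z\mapsto 2\operatorname{artanh}\bigl(e^{i\theta}\tanh(z/2)\bigr)
\]
of the strip $\{|y|<\pi/2\}$ onto itself preserves the law of $s$. It belongs to $\Sym$ only if $\theta\in\pi\Z$.
\end{proposition}
\begin{proof}
The function $\zeta=\tanh(z/2)$ maps the strip onto the unit disc and satisfies
\begin{equation}\label{eq:tanh}
\zeta=\frac{\sinh x+i\sin y}{\cosh x+\cos y},\qquad |\zeta'|=\frac1{\cosh x+\cos y},\qquad 1+|\zeta|^2=\frac{2\cosh x}{\cosh x+\cos y}.
\end{equation}
Hence $\zeta(s)$ has the rotation invariant density $\frac2\pi(1+|\zeta|^2)^{-2}$. Our map fixes $0$ and has derivative $e^{i\theta}$ there. If it is affine, it is the rotation by $\theta$, which preserves the strip only for $\theta\in\pi\Z$.
\end{proof}

These spurious solutions exist for every conformal mixing of the strip, including the identity, and they remain when the source distribution is known.

\paragraph{The four families.}
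The example comes from a sphere. The Mercator chart
\[
m(x+iy)=\Bigl(\tanh x,\ \frac{\cos y}{\cosh x},\ \frac{\sin y}{\cosh x}\Bigr)
\]
is a conformal map to the unit sphere $\{X\in\R^3:|X|=1\}$. It has area element $\cosh^{-2}x\,dx\,dy$ and omits the poles $\pm e_1$. It maps the rectangles
\[
\Sigma=\R\times(0,\pi),\qquad L=(0,\infty)\times(-\tfrac\pi2,\tfrac\pi2),\qquad E=\Sigma\cap L
\]
onto the hemisphere $\{X_3>0\}$, the lune $\{X_1,X_2>0\}$, and the positive octant. We write $m^{-1}$ for the inverse of $m|_{\Sigma\cup L}$. Let $W$ exchange $X_1$ and $X_2$, let $U_\theta$ be the rotation by $\theta$ about $e_3$, and set
\[
g=m^{-1}\circ W\circ m,\qquad h_\theta=m^{-1}\circ U_\theta\circ m .
\]
Then $g$ maps each of $\Sigma$, $L$, $E$ conformally onto itself, and $h_\theta$ maps $\Sigma$ onto itself.

A \emph{signed chi variable} with parameter $a>0$ is a random variable with density $c^{\pm}|t|^{a-1}e^{-t^2/2}$ for $\pm t>0$, where $c^\pm\geq0$. Let $Z=(Z_1,Z_2,Z_3)$ consist of independent signed chi variables with parameters $a_1,a_2,a_3$. We consider the following pairs of sources and maps.
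\begin{enumerate}[label=(\Roman*)]
\item \emph{Gaussian.} The vector $s$ is standard normal and $h$ is a rotation by an angle outside $\frac\pi2\Z$.
\item \emph{Polar.} Here $Z_2>0$, $s=\log(Z_1+iZ_2)$, and $h=\exp$.
\item \emph{Dirichlet.} Here either $Z_3>0$ almost surely or $Z_1,Z_2>0$ almost surely, $s=m^{-1}(Z/|Z|)$, and $h=g$.
\item \emph{Hemisphere.} Here $Z_1,Z_2$ are standard normal, $Z_3>0$, $s=m^{-1}(Z/|Z|)$, and $h=h_\theta$ with $\theta\notin\pi\Z$.
\end{enumerate}
All of these are non-trivial ambiguities. For (II) this is seen in polar coordinates. For (III) and (IV), the density of $Z/|Z|$ is a product of the powers $|X_i|^{a_i-1}$ and of factors that each depend on one sign. Up to these factors, $s$ therefore has the product density
\begin{equation}\label{eq:mercator}
\frac{|\tanh x|^{a_1-1}}{(\cosh x)^{a_2+a_3}}\cdot|\cos y|^{a_2-1}|\sin y|^{a_3-1}.
\end{equation}
The same applies to $h(s)$, because $WZ$ in (III) and $U_\theta Z$ in (IV) again consist of independent signed chi variables. Up to a translation, Proposition~\ref{prop:logistic} is the case $a_3=1$ of (IV). Our main result is that the list is complete.

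\begin{theorem}\label{th:plane}
Let $d=2$ and let $(h,\P,\Q)$ be a non-trivial ambiguity such that $\P_1$ and $\P_2$ have no atoms. Then, up to equivalence, $\P$ is the law of $s$ in one of the families \textup{(I)--(IV)}, and $h$ is the corresponding map restricted to $\Omega$.
\end{theorem}

The proof is in Appendix~\ref{app:plane}. As in \cite{bbs}, it uses the Schwarz--Christoffel formula. There, the bounds on the densities force corners to be mapped to corners. This fails in (II) and (III), where a corner is mapped to infinity. We show instead that the densities obey a power law at each side of the rectangle. Together with integrability, this leaves five ways to match the corners and infinite ends of two rectangles, and each can be solved explicitly.

In (II)--(IV), both $\P$ and $\Q$ have an unbounded component and a component that is bounded on at least one side. This gives the following consequence.

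\begin{corollary}\label{co:bounded}
A conformal model with two sources without atoms is identifiable if both sources are bounded. It is also identifiable if both are unbounded above and below, unless they are Gaussian with the same variance.
\end{corollary}

\paragraph{The role of the common image.}
Our setting, like the proof of \cite[Theorem~3]{bbs}, assumes that both mixings map onto the same set $M$. The observational distribution does not see null sets, so one might hope to weaken this to equality up to a null set. This is not possible, even for constant densities.

\begin{proposition}\label{prop:wp}
Let $\wp$ be the Weierstrass function of the lattice $\Z+i\Z$. For $\omega=a+ib$ with coprime integers $a,b$ let
\[
R_\omega=(0,|\omega|)\times\bigl(0,\tfrac1{2|\omega|}\bigr),\qquad f_\omega(z)=\wp(\omega z/|\omega|).
\]
Then $f_\omega$ is a conformal diffeomorphism of $R_\omega$ onto a subset of $\C$ of full measure. The push-forward of the uniform distribution on $R_\omega$ under $f_\omega$ does not depend on $\omega$.
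\end{proposition}

The proof is in Appendix~\ref{app:wp}. Up to sign and translation, the map $f_\omega^{-1}\circ f_1$ is locally a rotation by $-\arg\omega$. So one observational distribution has solutions with uniform sources in a dense set of directions.

\section{Results for higher dimensions}\label{sec:high}

For $d\geq3$ the analogy with linear ICA is correct, and no assumption on the sources is needed.

\begin{theorem}\label{th:high}
Let $d\geq3$. In every ambiguity $(h,\P,\Q)$ the map $h$ agrees $\P$-almost surely with an affine conformal map. Consequently, a conformal model is identifiable if and only if no two sources are Gaussian with the same variance.
\end{theorem}

The proof, in Appendix~\ref{app:high}, does not use \cite[Theorem~2]{bbs}. Lemma~2 of \cite{bbs}, which says that an inversion never maps a product measure to a product measure, does not extend to all sources. Indeed, the vertices of a box are fixed by the inversion in their circumsphere. We show that two-valued sources are the only exception, and that they cause no spurious solutions. This step needs $d\geq3$: in the punctured plane, $z\mapsto z/|z|^2$ maps $\{\pm\frac12,\pm2\}\times\{\pm1\}$ onto $\{\pm\frac25\}\times\{\pm\frac15,\pm\frac45\}$.

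\section{Relation to characterization theorems}\label{sec:char}

The independence properties behind our four families are classical. Family (I) is the subject of the Kac--Bernstein and Darmois--Skitovich theorems \cite{klr}. After squaring the $Z_i$, family (II) becomes the independence of the sum and the ratio of two gamma variables, which characterizes the gamma law \cite{lukacs}. In the same way (III) becomes the neutrality property that characterizes the Dirichlet law \cite{dr}. Family (IV) expresses the rotation invariance of the bivariate Student vector $(Z_1,Z_2)/Z_3$. They matter for ICA because logarithmic and Mercator coordinates make the underlying maps conformal.

The classical theorems fix a map and determine the distributions whose independence it preserves. In ICA the map is unknown as well. Koudou and Vallois \cite{kv} solved a problem of this kind for maps of Matsumoto--Yor type. Sasada and Uozumi \cite{su} derived most known examples from Yang--Baxter maps. Gyotoku \cite{gyotoku} connected the question to planar webs and proposed to classify in this way the maps that preserve a three-parameter family of product measures. Theorem~\ref{th:plane} determines both the maps and the distributions in the conformal class, and it needs only one preserved product measure.

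\section{Discussion}

Theorem~2 of \cite{bbs} extends to all non-constant sources, and Theorem~3 of \cite{bbs} extends to all bounded sources without atoms. For unbounded sources in the plane, three non-Gaussian families of spurious solutions appear. They have finitely many parameters, but they contain common distributions. Two half-normal sources of equal scale, for example, belong to (II).

Our planar classification does not cover sources with atoms, or latent domains other than rectangles. It also does not describe all solutions whose images agree only up to null sets. Proposition~\ref{prop:wp} shows that this last problem has a different answer.

\appendix
\part*{Appendix}

Appendix~\ref{app:back} collects the standard facts we use, and Appendix~\ref{app:tools} proves two lemmas valid in every dimension. Appendices~\ref{app:plane} and~\ref{app:high} contain the proofs for $d=2$ and $d\geq3$.

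\section{Mathematical background}\label{app:back}

\paragraph{Conformal maps.}
A $C^1$ map on a connected open subset of $\R^d$ is conformal if $Dh(z)=\lambda(z)U(z)$ with $\lambda>0$ and $U$ orthogonal. For $d=2$ it is holomorphic or antiholomorphic. For $d\geq3$, Liouville's theorem \cite{im} says that it is affine or of the form $b+cA(z-a)/|z-a|^2$ with $c>0$ and $A$ orthogonal. Wherever the laws of an ambiguity have continuous densities, these satisfy
\begin{equation}\label{eq:dens}
\prod_ip_i(z_i)=|\det Dh(z)|\prod_jq_j(h_j(z)).
\end{equation}

\paragraph{Measures.}
For a probability measure $\nu$ on $\R$ and $\nu$-almost every $x$ there is $c>0$ with $\nu((x-r,x+r))\geq cr$ for all $r\leq1$ \cite[Chapter~2]{mattila}. A product of measures without atoms gives no mass to the zero set of a non-zero real-analytic function on a connected open set. This follows from Fubini's theorem by induction on $d$.

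\paragraph{Affine ambiguities.}
The Darmois--Skitovich theorem \cite{klr} states that if the $s_i$ are independent and $\sum a_is_i$ is independent of $\sum b_is_i$, then $s_i$ is Gaussian whenever $a_ib_i\neq0$.

\begin{lemma}\label{le:affine}
If $(h,\P,\Q)$ is an ambiguity with affine $h\notin\Sym$, then two sources are Gaussian with the same variance.
\end{lemma}
\begin{proof}
We may assume that $h$ is an orthogonal matrix. Delete each column that is a signed basis vector, together with the row of its non-zero entry. A non-empty orthogonal matrix $U$ remains, and each of its rows and columns has at least two non-zero entries. The corresponding sources are Gaussian. Their covariance $V$ and $V'=UVU^\top$ are diagonal, so $U_{ji}(V_{ii}-V'_{jj})=0$. Two non-zero entries in one row give two equal variances.
\end{proof}

\section{Densities and their boundary behaviour}\label{app:tools}

The first lemma allows us to work with \eqref{eq:dens}. It is not needed if the sources are assumed to have smooth positive densities.

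\begin{lemma}\label{le:reg}
Let $(h,\P,\Q)$ be an ambiguity such that $h$ is not affine and no $\P_i$ has atoms. Then $\P$ has a smooth positive density in a neighbourhood of $\P$-almost every point.
\end{lemma}
\begin{proof}
Call $z$ a \emph{mixing point} if no entry of $Dh(z)$ vanishes. No entry vanishes identically. For $d=2$ this follows from the open mapping theorem applied to $h'$, where we may take $h$ holomorphic. For $h(z)=Az/|z|^2$ the entries are $|z|^{-4}(A_{ji}|z|^2-2(Az)_jz_i)$, and $|z|^2$ is not a product of real linear forms. So $\P$-almost every point is mixing.

Fix a mixing point $z^0$ with $\P_i((z^0_i-r,z^0_i+r))\geq cr$ for all $i$ and $r\leq1$. Let $K\subset\Omega$ be a closed cube of mixing points centred at $z^0$. Below, $r$ is smaller than a threshold depending on these data, and
\[
T=r^{-1/10},\qquad \ell=\log(1/r),\qquad \delta=1/100 .
\]
For $s\sim\P$ put $\sigma=(s-z)/r$ and $N_i(z_i,r)=\mathbb E\,e^{-\sigma_i^2/2}\leq1$. If we reweight $\P$ by $e^{-|\sigma|^2/2}$ and normalize, the $\sigma_i$ remain independent. Their means $\mu_i(z_i,r)$ and variances $V_i(z_i,r)$ satisfy
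\begin{equation}\label{eq:heat}
r\partial_{z_i}\log N_i=\mu_i,\qquad r^2\partial_{z_i}^2\log N_i=V_i-1,\qquad r\partial_r\log(N_i/r)=V_i-1+\mu_i^2 .
\end{equation}
Note that $N_i(z_i^0,r)\geq cr/2\geq r^2$. We will show that the last expression in \eqref{eq:heat} is bounded by a power of $r$.

\paragraph{Step 1: The variances almost agree.}
We claim that, uniformly in $z\in K$,
\begin{equation}\label{eq:var}
\prod_iN_i(z_i,r)\geq e^{-T^2/4}\quad\Longrightarrow\quad V_1(z_1,r)=V_2(z_2,r)+\Onot(r^{1/2}).
\end{equation}
Write $Dh(z)=\lambda U$ and $\tau=(h(s)-h(z))/(\lambda r)$. Since $\Q$ is a product, $\tau$ has a diagonal covariance $V'$ after reweighting by $e^{-|\tau|^2/2}$. On the event $|\sigma|\leq2T$ we have $\tau=U\sigma+\Onot(rT^2)$, and the two weights agree up to a factor $1+\Onot(rT^3)$. On its complement $|\tau|\geq T$, because $h$ is injective and $h(B(z,2rT))\supset B(h(z),\lambda rT)$. The complement thus contributes $\Onot(T^2e^{-T^2/2})$ to all unnormalized moments of order at most two, which is negligible under the hypothesis of \eqref{eq:var}. With $V=\mathrm{diag}(V_i)$ we obtain $V'=UVU^\top+\Onot(rT^5)$. The first row of $V'U-UV$ gives $U_{1i}(V'_{11}-V_i)=\Onot(r^{1/2})$. The entries of $U$ are bounded away from zero on $K$, which proves \eqref{eq:var}.

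\paragraph{Step 2: A quadratic expansion.}
Put $x_0=z_1^0$ and $\kappa=\kappa(r)=1-V_2(z_2^0,r)$. Fix a small interval $I$ around $x_0$, and call $(x,r)$ \emph{admissible} if $x\in I$ and $N_1(x,r)\geq r^2$. For such a pair let $\varphi(t)=\log N_1(x+rt,r)$. The bound $(a-t)^2/2\leq a^2+t^2$ and Jensen's inequality give $\varphi(t)\geq2\varphi(0)-t^2$. Hence \eqref{eq:var} applies at $(x+rt,z_2^0,\dots,z_d^0)$ for $|t|\leq T/4$. With $\mu=\mu_1(x,r)$ we get
\begin{equation}\label{eq:quad}
\varphi''(t)=-\kappa+\Onot(r^{1/2}),\qquad |\varphi(t)-\varphi(0)-\mu t+\kappa t^2/2|\leq1\qquad(|t|\leq T/4).
\end{equation}
Since $\varphi\leq0$ and $\varphi(0)\geq-2\ell$, it follows that
\begin{equation}\label{eq:mu}
|\mu|\,t\leq3\ell+\kappa t^2/2\qquad(0\leq t\leq T/4).
\end{equation}
Taking $x=x_0$ and $t=T/4$ shows that $\kappa\geq-r^\delta$.

\paragraph{Step 3: The bound $\kappa\leq r^\delta$.}
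Call $r$ \emph{bad} if $\kappa(r)>r^\delta$. Let $r$ be bad and $x=x_0$. With $t=\kappa^{-1/2}$, \eqref{eq:mu} gives $|\mu|\leq4\ell\sqrt\kappa$. For $r^{-\delta}\leq|t|\leq T/4$ we have $\sqrt\kappa|t|\geq r^{-\delta/2}$, so \eqref{eq:quad} yields $\varphi(t)\leq-r^{-\delta}/4$. An interval of radius $r$ around a point $x'$ has mass at most $2N_1(x',r)$. Covering by such intervals gives
\begin{equation}\label{eq:gap}
\P\bigl(r^{1-\delta}\leq|s_1-x_0|\leq rT/4\bigr)\leq2Te^{-r^{-\delta}/4}\leq r^{10}.
\end{equation}
Now consider the reweighted second moment of $\sigma_1$ at $(x_0,r')$, where $r'=r^{1-2\delta}$. The points closer to $x_0$ than the set in \eqref{eq:gap} contribute at most $r^{2\delta}$, and that set contributes at most $r^{10}/r'^2$. The remaining points have $|\sigma_1|\geq r^{-0.08}/4$ and contribute $o(1)$. Thus $V_1(x_0,r')\leq1/4$, and $\kappa(r')\geq1/2$ by \eqref{eq:var}. So there is a fixed small $r_*$ such that $r'$ is bad whenever $r$ is bad and $r'\leq r_*$.

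Start from a bad $r_1<r_*^2$, set $r_{k+1}=r_k^{1-2\delta}$, and let $r_n$ be the last term not exceeding $r_*$. Then $r_n>r_*^2$. The sets in \eqref{eq:gap} for $r_1,\dots,r_{n-1}$ cover $\{r_1^{1-\delta}\leq|s_1-x_0|\leq r_n\}$, and their total mass is at most $r_n^{10}$. Hence
\[
\P(|s_1-x_0|<r_1^{1-\delta})\geq cr_n-r_n^{10}\geq cr_*^2/2.
\]
As $x_0$ is not an atom, there cannot be arbitrarily small bad $r_1$.

\paragraph{Step 4: A continuous density.}
We now have $|\kappa|\leq r^\delta$, and \eqref{eq:mu} with $t=r^{-\delta/2}$ gives $|\mu|\leq4\ell r^{\delta/2}$. By \eqref{eq:heat} and \eqref{eq:quad},
\[
|r\partial_r\log(N_1(x,r)/r)|\leq r^{\delta/2}\qquad\text{for admissible }(x,r).
\]
Choose a small $r_0<c/8$ with $\int_0^{r_0}r^{\delta/2-1}dr<\log2$. For $x$ near $x_0$ we have $N_1(x,r_0)/r_0\geq c/4$. By continuity in $r$, the quotient $N_1(x,r)/r$ stays above $c/8$ and $(x,r)$ stays admissible for all $r\leq r_0$. So $\log(N_1/r)$ converges uniformly near $x_0$ as $r\to0$. Since $N_1/(\sqrt{2\pi}r)$ is the density of $\P_1*\mathcal N(0,r^2)$, the law $\P_1$ has a positive continuous density near $x_0$. The same holds for the other coordinates.

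\paragraph{Step 5: Smoothness.}
Now $\Q$ has a positive continuous density near $h(z^0)$, and \eqref{eq:dens} holds near $z^0$. We use the classical method of smoothing a functional equation by integration \cite{aczel}. Integrate the logarithm of \eqref{eq:dens} against a test function of $z_2$ with integral one. In the term containing $\log q_j$, use $h_j$ as the integration variable, which is possible because $\partial_2h_j\neq0$. Then $z_1$ appears only in a smooth kernel. So $\log p_1$ is smooth, and likewise every $\log p_i$.
\end{proof}

The second lemma describes a density near a face that is mapped to a face. A factorization of $h$ of the same form is used at kinks of the density in \cite{kinks}. We write $F\sim\tilde F$ for functions whose ratio tends to one.

\begin{lemma}\label{le:power}
Let $h$ be a smooth diffeomorphism near a point $z^0$ with $z_1^0=0$. Suppose that $h_1(z)=z_1\lambda(z)$ with $\lambda>0$ and $\partial_2\lambda(z^0)\neq0$. Assume that \eqref{eq:dens} holds near $z^0$ for $z_1>0$ with smooth positive factors, and that for $k\geq2$ the functions $p_k$ and $q_k$ are smooth and positive near $z^0_k$ and $h_k(z^0)$. Then $q_1(t)\sim ct^\beta$ as $t\downarrow0$ for some $c>0$ and $\beta\in\R$.
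\end{lemma}
\begin{proof}
Differentiate the logarithm of \eqref{eq:dens} in $z_2$. The term with $p_1$ disappears, the term with $q_1$ becomes $h_1\,(\log q_1)'(h_1)\,\partial_2\log\lambda$, and all other terms are smooth across $z_1=0$. Fixing $z_2,\dots,z_d$, we obtain $t(\log q_1)'(t)=\beta+\Onot(t)$. Integration gives the claim.
\end{proof}

\section{Proofs for the results in dimension two}\label{app:plane}

\subsection{Smooth positive densities}

In this subsection $h:R\to R'$ is a non-affine conformal diffeomorphism of rectangles. The functions $p=p_1(x)p_2(y)$ and $q=q_1(u)q_2(v)$ are smooth, positive and integrable on $R$ and $R'$, and they satisfy \eqref{eq:dens}. We prove the following statement.

\begin{proposition}\label{prop:cell}
Up to equivalence, one of the following holds.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $h=\exp$ and $R\supset\R\times(0,\pi/2)$.
\item $h=g$ and $R\supset E$.
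\item $h=h_\theta$, $R=\Sigma$, and $p$ is a multiple of a density from family \textup{(IV)}.
\end{enumerate}
\end{proposition}

Neither rectangle is the plane, since injective entire functions are affine. Once its ends at infinity are added, the boundary of each rectangle is a topological circle, and $h$ extends to a homeomorphism of these circles. We give each boundary point a weight according to the following table. An element of $\Sym$ brings the point to the standard position, and the local coordinate then maps a neighbourhood onto an upper half-disc centred at $0$.
\begin{center}
\begin{tabular}{clll}
\toprule
Weight & Boundary point & Standard position & Local coordinate\\
\midrule
0 & point on a side & $y>0$, near $0$ & $z$\\
1 & corner & $x,y>0$, near $0$ & $z^2$\\
2 & end of a strip or half-strip & $0<y<\pi$, near $x=-\infty$ & $e^z$\\
3 & end of a quadrant & $x,y>0$, near $\infty$ & $\bar z^{-2}$\\
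4 & end of a half-plane & $y>0$, near $\infty$ & $\bar z^{-1}$\\
\bottomrule
\end{tabular}
\end{center}
For a boundary point $a$ of $R$, let $k(a)$ be its weight and $l(a)$ the weight of $h(a)$. Both $k$ and $l$ have total weight four. We use two standard facts \cite{dt}.

First, a holomorphic bijection from the upper half-plane onto $R$ that sends $\infty$ to a side point has derivative $C\prod_a(\xi-\xi_a)^{-k(a)/2}$, where $\xi_a$ is the preimage of $a$. This is the Schwarz--Christoffel formula. It shows that a conformal map of rectangles that preserves all weights is affine, and hence in $\Sym$. Therefore $k\neq l$, and $R$ and $l$ determine $h$ up to $\Sym$.

Second, each standard position has a reflection symmetry, so we may assume that $h$ is holomorphic in the local coordinates at $a$ and $h(a)$. By Schwarz reflection it is then a convergent power series with real coefficients and positive linear term.

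\begin{lemma}\label{le:ends}
Suppose $l(a)\leq1$ and $k(a)>l(a)$. Then $k(a)=2$. If $R$ is placed so that $y$ ranges over $(0,\pi)$ when $l(a)=0$, and over $(0,\pi/2)$ when $l(a)=1$, then
\[
p_2(y)=C\,|\cos y|^\alpha(\sin y)^\beta
\]
with $\alpha,\beta>-1$, where $\alpha=0$ if $l(a)=0$.
\end{lemma}
\begin{proof}
On each side of $R'$ we can choose a point whose preimage is a side point with $h''\neq0$. In standard position $v=y\lambda(x,y)$ with $\lambda(x,0)=h'(x)$, so Lemma~\ref{le:power} applies with the coordinates exchanged. Hence $q_1$ and $q_2$ obey a power law at each finite endpoint, with exponent greater than $-1$ by integrability. By symmetry so do $p_1$ and $p_2$. Now put $a$ and $h(a)$ in standard position. Then
\begin{equation}\label{eq:blow}
q(w)\sim C\,|u|^\alpha v^\beta\qquad(w\to0),
\end{equation}
with $\alpha=0$ if $l(a)=0$. Below, $C$ denotes varying positive constants.

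If $k(a)=1$, then $l(a)=0$, $h\sim cz^2$, $h'\sim2cz$, and $p\sim Cx^{b_1}y^{b_2}$ for some $b_1,b_2$. On each ray $z=re^{i\vartheta}$, equation \eqref{eq:dens} gives
\[
r^{b_1+b_2}(\cos\vartheta)^{b_1}(\sin\vartheta)^{b_2}\sim Cr^{2\beta+2}(\cos\vartheta\sin\vartheta)^\beta\qquad(r\to0).
\]
So $b_1+b_2=2\beta+2$ and $b_1=b_2=\beta$, a contradiction.

If $k(a)\geq3$, then $\overline{h(z)}=cz^{-\gamma}(1+\dots)$ with $\gamma>0$, where the bracket is a power series in $1/z$ with real coefficients. For fixed $y>0$ and $x\to\infty$ we get $u\sim cx^{-\gamma}$, $v\sim c\gamma x^{-\gamma-1}y$, and $|\det Dh|\sim(c\gamma x^{-\gamma-1})^2$. Comparing \eqref{eq:dens} at $(x,y)$ and $(x,1)$ and using \eqref{eq:blow} gives $p_2(y)=p_2(1)y^\beta$ on $(0,\infty)$. This is not integrable.

Thus $k(a)=2$. With the stated scaling, $h\sim ce^z$ and $h'\sim ce^z$ as $x\to-\infty$. So $p_1(x)p_2(y)\sim Ce^{(\alpha+\beta+2)x}|\cos y|^\alpha(\sin y)^\beta$ for every $y$, which gives the formula. Its form is unchanged by reflections of $R$.
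\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cell}]
We list the possible weights and then treat each case.

\paragraph{Step 1: Reduction to five cases.}
Write $k$ and $l$ as formal sums of boundary points. We claim that, after possibly replacing $h$ by $h^{-1}$, one of the following holds.
\begin{enumerate}[label=(\arabic*),nosep]
\item $k=4a$ or $k=3a+b$, and $l=2a+2b$.
\item $k=2a+b+c$ and $l=a+2b+c$.
\item $k=2a+b+c$ and $l=2b+2c$.
\item $k=2a+b+c$ and $l=2a'+b+c$ with $a'\neq a$.
\item $k=2a+2b$ and $l=2a'+2b'$ with $\{a,b\}\neq\{a',b'\}$.
\end{enumerate}
By Lemma~\ref{le:ends} for $h$ and $h^{-1}$, weight $0$ can be matched only with $0$ or $2$, and weight $1$ only with $1$ or $2$. If $k=4a$, then $l(a)\geq2$ and $l$ is even elsewhere. If $k=3a+b$, then $l(a)\geq2$, $l(b)\geq1$, and $l$ is even elsewhere. As $k\neq l$, both give (1). So we may assume that all weights are at most two. If either rectangle has four corners, then $k=l$, which is excluded. If $k=2a+b+c$, then $(l(b),l(c))$ is $(2,1)$, $(2,2)$ or $(1,1)$ up to order. In the first case $R'$ has a second corner, which must be $h(a)$. So these give (2), (3) and (4). Otherwise both rectangles are strips, which is (5).

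\paragraph{Step 2: Cases (1)--(3).}
Here $R$ and $l$ are unique up to $\Sym$, so it suffices to exhibit one map with the given weights. In (1) it is the logarithm on the upper half-plane or the first quadrant, which gives (a). In (2) it is $g$ on $E$, where $a,b,c$ correspond to $e_1,e_2,e_3$ on the sphere. In (3) it is $g$ on $(0,\infty)\times(0,\pi)$, where $a,b,c$ correspond to $e_1,e_2,-e_2$. Both give (b).

\paragraph{Step 3: Case (4).}
Take $R=R'=(0,\infty)\times(0,\pi)$. By Lemma~\ref{le:ends} we may assume $p_2=(\sin y)^\beta$ and $q_2=(\sin v)^{\beta'}$. The coordinate $\zeta=\zeta_1+i\zeta_2=\tanh(z/2)$ maps $R$ onto the first quadrant, the corners to $0$ and $\infty$, and the end to $1$. Put $r=|\zeta|^2$. By \eqref{eq:tanh} we have $\tanh x=2\zeta_1/(1+r)$, and the density in the coordinate $\zeta$ has the form
\begin{equation}\label{eq:rho}
\rho(\zeta)=\zeta_2^{\beta}\,\zeta_1^{-\beta-2}\,F\Bigl(\frac{\zeta_1}{1+r}\Bigr)
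\end{equation}
with $F$ smooth and positive on $(0,1/2)$. Use the same coordinate on $R'$. After reflecting $R'$ if necessary, $h$ becomes a conformal self-map of the quadrant that fixes $0$ and $\infty$. So it is $\zeta/t$ with $t\neq1$, or $i\bar\zeta/t$, where $t>0$.

In the first case, \eqref{eq:rho} for $q$ gives $\rho=\zeta_2^{\beta'}\zeta_1^{-\beta'-2}\tilde F(\zeta_1/(t^2+r))$. Letting $\zeta_2\to0$ with $\zeta_1\notin\{1,t\}$ shows that $\beta=\beta'$. The arguments of $F$ and $\tilde F$ have linearly independent gradients, so both functions are constant. Then $\rho$ is homogeneous of degree $-2$ and not integrable, a contradiction.

In the second case $\rho=\zeta_1^{\beta'}\zeta_2^{-\beta'-2}\tilde F(\zeta_2/(t^2+r))$. Comparison with \eqref{eq:rho} gives $(\zeta_1/\zeta_2)^{\beta+\beta'+2}=F/\tilde F$, and the exponent is positive. Set
\[
A=\frac{\zeta_1^2}{(1+r)^2},\qquad B=\frac{\zeta_2^2}{(t^2+r)^2},\qquad \tau=\frac{t^2+r}{1+r}=\sqrt{\frac AB}\,\frac{\zeta_2}{\zeta_1}.
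\]
Then $\tau$ is the product of a function of $A$ and a function of $B$. Since $A$ and $B$ are reparametrizations of $x$ and $u$, and $h$ is not affine, they are local coordinates on some open set. Suppose that $t\neq1$. Then
\[
A+B\tau^2=\frac r{(1+r)^2}=\eta(\tau),\qquad\text{where}\quad \eta(\tau)=\frac{(t^2-\tau)(\tau-1)}{(t^2-1)^2}.
\]
Differentiation gives $(\eta'-2B\tau)\partial_A\tau=1$ and $(\eta'-2B\tau)\partial_B\tau=\tau^2$. Hence $\partial_B\tau\neq0$ and
\[
\frac1{\partial_A\log\tau}=\tau\eta'-2\eta+2A=\frac{2t^2-(1+t^2)\tau}{(t^2-1)^2}+2A .
\]
The left side does not depend on $B$, but the right side does. So $t=1$, and case (4) contains only one map up to equivalence. The map $g$ on $L$ belongs to case (4), with corners $\pm e_3$ and with the densities of the uniform law on the lune. This gives (b).

\paragraph{Step 4: Case (5).}
Take $R=R'=\Sigma$ and $h$ holomorphic. Each strip has an end that is matched with a side point, so we may again assume $p_2=(\sin y)^\beta$ and $q_2=(\sin v)^{\beta'}$. The map $h$ preserves the hyperbolic metric $|dz|/\sin y$, that is, $|h'|=\sin v/\sin y$. Thus \eqref{eq:dens} becomes
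\[
p_1(x)(\sin y)^{\beta+2}=q_1(u)(\sin v)^{\beta'+2}.
\]
Approaching a side point that is mapped to a side point shows that $\beta=\beta'$. With $\phi=p_1^{-1/(\beta+2)}$ and $\psi=q_1^{-1/(\beta+2)}$ we can therefore define
\[
H=\frac{\phi(x)}{\sin y}=\frac{\psi(u)}{\sin v}.
\]
A direct calculation with $\partial_z=\frac12(\partial_x-i\partial_y)$ gives $4\partial_z(\sin^2y\;\partial_zH)=(\phi''-\phi)\sin y$, and similarly in $w$. By the chain rule, $\sin^2y\;\partial_zH=\sin^2v\;\partial_wH/\overline{h'}$. Applying $\partial_z$ yields
\[
(\phi''-\phi)\sin y=\frac{h'}{\overline{h'}}\,(\psi''-\psi)\sin v .
\]
The factor $h'/\overline{h'}$ is non-real on a dense set, so $\phi''=\phi$ and $\psi''=\psi$. By positivity and integrability, $\phi$ and $\psi$ are multiples of translates of $\cosh$. After translating both strips, $H$ has its unique minimum at $i\pi/2$ in both coordinates. So $h$ fixes $i\pi/2=m^{-1}(e_3)$, and $h=h_\theta$ by the Schwarz lemma. Finally, $p$ is a multiple of \eqref{eq:mercator} with $a_1=a_2=1$ and $a_3=\beta+1$. This gives (c).
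\end{proof}

\subsection{Proof of Theorem~\ref{th:plane}}

\begin{proof}
If $h$ is affine, Lemma~\ref{le:affine} gives family (I). Otherwise, let $G$ and $G'$ be the sets of points near which $\P$ and $\Q$ have a smooth positive density. They are products of open subsets of $\R$, they are contained in $\Omega$ and $\Omega'$, and $h(G)=G'$. By Lemma~\ref{le:reg}, $\P(G)=1$. The connected components of $G$ and $G'$, which we call \emph{cells}, are rectangles, and $h$ maps cells onto cells. We apply Proposition~\ref{prop:cell} to one cell and pass to the equivalent ambiguity it provides. It remains to see how several cells can fit together.

\paragraph{Case (a).}
By analytic continuation $h=\exp$ on $\Omega$. So $\Omega'$ is both a sector and a rectangle, and up to equivalence it is the first quadrant or the upper half-plane. Sides of cells are mapped into lines parallel to the axes, so they lie on the lines $y\in\frac\pi2\Z$. Hence each open quadrant either lies in a cell of $\Q$ or has no mass.

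On a quadrant with positive mass, Lemma~\ref{le:ends} gives $q_1(u)q_2(v)=|u|^\alpha v^\beta F(u^2+v^2)$. The mixed derivative of the logarithm shows that $(\log F)''=0$. So $q=C|u|^\alpha v^\beta e^{-\lambda(u^2+v^2)}$ with $\lambda>0$. The sign of $u$ is independent of $v$, so $\beta$ and $\lambda$ do not depend on the quadrant. It is a function of $y$ and hence also independent of $|w|=e^x$, so $\alpha+\beta$ does not depend on the quadrant either. After rescaling to $\lambda=1/2$ we obtain family (II).

\paragraph{Case (b).}
By analytic continuation $m=W\circ m\circ h$ on $\Omega$. So $D=m(\Omega)=Wm(\Omega')$ omits $\pm e_1$ and $\pm e_2$. Write $\Omega=I\times J\supset E$. If $0\in I$, then $J\subset(0,\pi)$, because $m(0)=e_2$ and $m(i\pi)=-e_2$. Otherwise $I=(0,\infty)$. Hence $D\subset\{X_3>0\}$ or $D\subset\{X_1>0\}$. The same argument for $\Omega'$ gives $D\subset\{X_3>0\}$ or $D\subset\{X_2>0\}$. So $D$ lies in the hemisphere or in the lune. By connectedness, $\Omega$ and $\Omega'$ both lie in $\Sigma$ or both lie in $L$, and $h=g$.

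A side of a cell is mapped by $m$ into a meridian or a parallel for each of the axes $e_1$ and $e_2$, and hence into one of the circles $X_i=0$. So each open octant either lies in the image of a cell or has no mass under the law of $X=m(s)$. On an octant with positive mass, Lemma~\ref{le:ends} for $h$ and $h^{-1}$ shows that the density of $X$ equals
\[
|X_2|^\alpha|X_3|^\beta F(X_1)=|X_1|^{\alpha'}|X_3|^{\beta'}\tilde F(X_2).
\]
Letting $X_3\to0$ gives $\beta=\beta'$, and separating variables shows that the density is $C\prod_i|X_i|^{a_i-1}$. At this point $C$ and the $a_i$ may depend on the signs $\epsilon_i$ of the $X_i$.

We know that $X_1$ is independent of the direction of $(X_2,X_3)$, and that $X_2$ is independent of the direction of $(X_1,X_3)$. So the three signs are independent. Given the signs, the law of $|X_1|$ determines $(a_1,a_2+a_3)$ and depends only on $\epsilon_1$. The law of $|X_2/X_3|$ determines $(a_2,a_3)$ and does not depend on $\epsilon_1$. Both statements also hold with the indices $1$ and $2$ exchanged. Thus each $a_i$ depends only on $\epsilon_i$, and $a_1+a_2+a_3$ is constant. Hence each $a_i$ is constant, and we obtain family (III).

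\paragraph{Case (c).}
By analytic continuation $m\circ h=U_\theta\circ m$ on $\Omega\supset\Sigma$. So $m(\Omega)$ omits the two points $\pm U_\theta^{-1}e_1$. As $h$ is not affine, $\theta\notin\pi\Z$, and the image of each boundary line of $\Sigma$ contains one of these points. Therefore $\Omega=\Sigma$, and we obtain family (IV).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:wp}}\label{app:wp}

\begin{proof}
Let $\Lambda=(\Z+i\Z)\bar\omega/|\omega|$ be the period lattice of $f_\omega$. Its imaginary parts lie in $|\omega|^{-1}\Z$, and $\Lambda\cap\R=|\omega|\Z$ because $a$ and $b$ are coprime. We have $f_\omega(z)=f_\omega(z')$ if and only if $z+z'\in\Lambda$ or $z-z'\in\Lambda$, and the poles and critical points satisfy $2z\in\Lambda$. For $z,z'\in R_\omega$ the imaginary part of $z+z'$ lies in $(0,|\omega|^{-1})$, and $z-z'\in\Lambda$ forces $z=z'$. So $f_\omega$ is a conformal diffeomorphism onto its image.

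The rectangle has area $1/2$, and $\wp'^2=4\wp^3-g_2\wp$, where $g_2$ is the usual invariant of the lattice $\Z+i\Z$. Hence the observational density is $2/|4w^3-g_2w|$ on $f_\omega(R_\omega)$. This function has integral one over all of $\C$, because it is the density of the image of the uniform law on the torus under the two-to-one map $\wp$. (It is the well-known invariant density of the Latt\`es maps \cite{milnor}.) So $f_\omega(R_\omega)$ has full measure, and the law does not depend on $\omega$.
\end{proof}

\section{Proofs for the results in higher dimensions}\label{app:high}

Theorem~\ref{th:high} follows from the next lemma, as we show first.

\begin{lemma}\label{le:inv}
Let $d\geq3$ and let $(h,\P,\Q)$ be an ambiguity with $h(z)=Az/|z|^2$ on $\R^d\setminus\{0\}$, where $A$ is orthogonal. Then every $\P_i$ and every $\Q_j$ is supported on two points.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:high}]
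Suppose $h$ is not affine. By Liouville's theorem and Lemma~\ref{le:inv}, it maps the vertices of a box onto the vertices of a box, and so it maps one circumsphere onto the other. We normalize both to the unit sphere and argue as for the conformal barycentre \cite{de}. A M\"obius self-map of the sphere has the form $U\circ b$. Here $U$ is orthogonal, and $b$ is a dilation by a factor at least one in stereographic coordinates from some point $e$. If the factor exceeds one, then $\langle b(z),e\rangle>\langle z,e\rangle$ for all $z\neq\pm e$. This is impossible, because both vertex sets sum to zero. So $h=U$ on the support of $\P$.

This proves the first claim. The second follows from Lemma~\ref{le:affine} and the fact that two Gaussian sources with the same variance can be rotated.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:inv}]
We exclude continuous parts first, then infinite supports, and finally supports with more than two points. Step~1 uses two ideas from \cite{bbs}: faces cannot be mapped to spheres, and the density equation simplifies when one coordinate tends to infinity.

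\paragraph{Step 1: Some source has an atom.}
Suppose not. By Lemma~\ref{le:reg}, the open product sets on which $\P$ and $\Q$ have a smooth positive density are non-empty. So they have components $C$ and $C'$, which are products of intervals, with $h(C\setminus\{0\})=C'\setminus\{0\}$. A hyperplane that misses the origin is mapped into a sphere. Hence all faces of $C$ and $C'$ lie in coordinate hyperplanes, and $AC=C'$. After signed permutations we have $C=C'=(0,\infty)^n\times\R^{d-n}$ and $h_j(z)=z_j/|z|^2$ for $j\leq n$, where $0\leq n\leq d$.

For $j\leq n$, apply Lemma~\ref{le:power} at the point with $z_j=0$ and all other coordinates equal to one. For $j>n$ the density $q_j$ is continuous and positive at $0$, and we put $\beta_j=0$. This gives $q(w)\sim c\prod_jw_j^{\beta_j}$ as $w\to0$ in $C'$. By \eqref{eq:dens}, $p(z)\sim c|z|^{-N}\prod_jz_j^{\beta_j}$ as $z\to\infty$ in $C$, for some $N$. Comparing the points $(R,t,1,\dots,1)$ and $(R,1,\dots,1)$ as $R\to\infty$ gives $p_2(t)=p_2(1)t^{\beta_2}$ for all $t>0$. This is not integrable.

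\paragraph{Step 2: All sources are purely atomic.}
Let $\P^c$ be the product of the parts of the $\P_i$ without atoms. It vanishes on all spheres and hyperplanes, while $\P-\P^c$ is carried by countably many hyperplanes. So $\P^c$ is the largest measure below $\P$ that vanishes on all spheres and hyperplanes. It follows that $h_*\P^c=\Q^c$. Step~1, applied after normalization, shows that $\P^c=0$.

Thus some source, say the first, is purely atomic, and it has an atom $c\neq0$. The hyperplane $\{z_1=c\}$ is mapped into a sphere. By Fubini's theorem, a product measure with one factor without atoms vanishes on spheres. So $\Q$ is purely atomic on this sphere, and therefore $\P_2,\dots,\P_d$ are purely atomic.

\paragraph{Step 3: The support of $\P$ contains no orthant.}
Otherwise the atoms are dense in an open orthant, and one of them is a mixing point $z$ in the sense of the proof of Lemma~\ref{le:reg}. Put $w=h(z)$ and $Dh(z)=\lambda U$. Each $z_i$ is the heaviest atom of $\P_i$ in a neighbourhood, and similarly for each $w_j$. So the mass of a point near $z$ or $w$ does not decrease if we reset its last $d-1$ coordinates to those of $z$ or $w$, respectively.

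Take an atom $z+te_1$ with small $t\neq0$. Apply $h$, reset, apply $h^{-1}$, and reset again. We obtain an atom $z+t'e_1$ of at least the same mass, with $t'=U_{11}^2t+\Onot(t^2)$ and $0<U_{11}^2<1$. Iteration gives infinitely many distinct atoms whose masses are bounded below, a contradiction.

\paragraph{Step 4: The supports are finite.}
Let $S=\prod S_i$ and $S'=\prod S_j'$ be the supports of $\P$ and $\Q$, so that $h(S\setminus\{0\})=S'\setminus\{0\}$. By Step~3 some $S_i$, say $S_1$, contains neither $(0,\infty)$ nor $(-\infty,0)$. As $S_1\neq\{0\}$, a component of $\R\setminus S_1$ has a finite endpoint $c\neq0$. The set $F=\{c\}\times S_2\times\dots\times S_d$ is mapped into a sphere, whose centre we call $o$. Near each $w\in h(F)$, the set $S'$ lies on one side of this sphere.

Let $w'\in h(F)$ be close to $w$. Replacing one coordinate $w_j$ by $w'_j$ gives a point of $S'$ close to $w$. So the numbers $(w_j'-o_j)^2-(w_j-o_j)^2$ are all non-negative or all non-positive. Their sum is zero, so they all vanish, which leaves finitely many $w'$. Hence $S_2,\dots,S_d$ have no accumulation points. The argument now applies to $S_2$ and shows the same for $S_1$.

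Isolated points of a support are atoms, so $0\notin S$ and $S'$ is bounded. The argument above applies to $h^{-1}$ with a non-zero extreme point of $S_1'$. Thus $S'$ is compact without accumulation points, and both supports are finite.

\paragraph{Step 5: Each source takes two values.}
Let $c\neq0$ be the minimum or the maximum of $S_1$, and define $F$ and $o$ as before. Now all of $S'$ lies on one side of the sphere. So $h(F)$ is the set of minimizers or of maximizers of $\sum_j(w_j-o_j)^2$ on $S'$. It is therefore a product of sets with one or two elements. In particular $|S_2|$ is a power of two.

Suppose $|S_2|\geq4$. Since $d\geq3$, the set $F$ contains four points on each of two parallel lines. Their images lie on two circles that meet only at the origin and are contained in a three-dimensional subspace. Choose three coordinates that parametrize this subspace. Each takes at most two values on $h(F)$, so the eight points realize all combinations. Every other coordinate is a linear function of these three that takes at most two values on the eight points, and so it depends on at most one of them. Hence the eight points are the vertices of a three-dimensional rectangular box.

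By the same reasoning, four coplanar vertices of this box form a face or a diagonal rectangle. The other four then form the opposite face or another diagonal rectangle. The two circumcircles are disjoint in the first case, and they are great circles meeting in two points in the second. Both contradict the fact that our circles have exactly one common point. So $|S_2|=2$. By symmetry the same holds for every $S_i$ and every $S_j'$.
\end{proof}

\end{document}
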